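\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[letterpaper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newenvironment{proofclaim}{\noindent\emph{Proof of the claim.}}{\hfill$\diamond$\medskip}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\langle #1\rangle}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RR}{\mathsf{R}}

\title{Approximation Schemes for Multi-Agent Routing under Crossing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Crossing Cost Multi-Agent Routing (CC-MAR), each of $k$ explicitly listed agents receives a path in a mixed graph $(V,E,A)$, and an edge costs its weight times the product of its two directed loads. Testing for cost zero is NP-complete, so no polynomial-time algorithm achieves any approximation ratio unless $\mathrm{P}=\mathrm{NP}$. Hanaka, Melissinos and Ono, who introduced the model, asked what can be done with the number of arcs as the only parameter, and whether approximation schemes exist.

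We give a deterministic $(1+\eps)$-approximation that runs in time $2^{O_\eps(|A|^2\log|A|)}N^{O(1)}$, where $N$ is the input length. The number of agents, the diameter and the weights are unrestricted. The main tool is an approximation scheme for packing problems that depend on unknown thresholds, which combines Monge matrices, linear programming duality and 2-SAT.

We also classify network topologies. CC-MAR has a quasi-polynomial-time approximation scheme on graphs whose minimal edge cuts have bounded size. Unless SAT has randomized subexponential-time algorithms, it has no such scheme on any other class closed under minors and subdivisions.
\end{abstract}

\section{Introduction}

Robots in narrow aisles and vehicles on single-lane roads can follow one another with little delay, but two of them meeting head-on must wait or back up. Without a common clock, a planner cannot schedule such meetings away. It can only choose routes that rarely oppose each other. Hanaka, Melissinos and Ono~\cite{HMO} formalized this task as \textbf{Crossing Cost Multi-Agent Routing (CC-MAR)}. The network has two-way edges and one-way arcs, and every two agents that use an edge in opposite directions pay the weight of that edge.

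A routing of cost zero is the same as a solution of \textsc{Steiner Orientation}, which is NP-complete even on graphs of treewidth two~\cite{AH,SO}. Any multiplicative guarantee must therefore exploit the structure of the network. A natural measure of structure is the number $|A|$ of arcs, since the problem is easy when $A=\emptyset$. Cost zero can be tested in time $2^{O(|A|)}N^{O(1)}$~\cite{SO}. For positive cost, the algorithms of~\cite{HMO} need a second parameter besides $|A|$: the number of agents or the diameter. That paper closes by asking about $|A|$ alone, and about approximation schemes.

\begin{table}[h]
\centering
\caption{Our results on $(1+\eps)$-approximation of CC-MAR. A bond is a minimal nonempty edge cut.}\label{tab}
\smallskip
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
\textbf{Setting} & \textbf{Result} & \\
\midrule
Parameter $|A|$ & Time $2^{O_\eps(|A|^2\log|A|)}N^{O(1)}$ & Theorem~\ref{thm:epas}\\
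Feedback edge number $\varphi$ per block & Time $2^{O_\eps(\varphi^2\log\varphi)}N^{O(1)}$ & Theorem~\ref{thm:epas}\\
Bonds of bounded size & Quasi-polynomial time & Theorem~\ref{thm:qptas}\\
Two hubs joined by disjoint paths & No quasi-polynomial-time scheme, under Hypothesis~H & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Our contribution}

Table~\ref{tab} lists the results. To our knowledge, these are the first approximation schemes for CC-MAR.

Our main theorem is that for every $\eps>0$, a routing of cost at most $(1+\eps)\OPT$ can be found in fixed-parameter time with respect to $|A|$ alone. The exponent of $N$ does not depend on $\eps$, and there is no additive error. The theorem thus extends the fixed-parameter tractability of \textsc{Steiner Orientation} in $|A|$ to all values of the optimum. It also gives an exact algorithm parameterized by $|A|$ plus the cost and, for polynomially bounded weights, a Nash equilibrium of nearly optimal cost.

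With few arcs, the network consists of few long corridors, but the terminals can be anywhere in them. We associate two integer thresholds with each corridor, which record how many sources and how many sinks use its left end. Trying all thresholds would take time $k^{\Theta(|A|)}$. Instead, we guess the approximate shape of the loads \emph{relative to} the unknown thresholds. This turns the quadratic objective into packing programs that each depend on just two thresholds. Every Lagrangian of such a program is a nonnegative Monge matrix, up to reversing one axis. After a few more guesses, all thresholds can be found together by 2-SAT.

Our second result determines which topologies admit a scheme in quasi-polynomial time. For a class closed under minors and subdivisions, the criterion is that bonds have bounded size (Corollary~\ref{cor:dich}). This allows arbitrarily many arcs and cycles in one block. For example, a ring of cycles has bonds of size at most four. The negative half of the classification uses the following assumption, which is implied by the randomized Exponential Time Hypothesis.

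\medskip
\noindent\textbf{Hypothesis H.} For some $\gamma>0$, no bounded-error randomized algorithm decides SAT instances of size $\nu$ in time $2^{O(\nu^\gamma)}$.
\medskip

We do not treat exact optimization parameterized by $|A|$ alone. The running time of the main theorem is doubly exponential in a polynomial of $1/\eps$.

\subsection{Related work}

\paragraph{Steiner Orientation}
The closest earlier result is the $2^{O(|A|)}N^{O(1)}$-time algorithm of Hanaka et al.~\cite{SO}. It contracts cycles, branches until the undirected components are paths, and solves a 2-SAT instance. We follow this outline. The new difficulty is that at positive cost the edges have no orientation, and the price of a route depends on the routes of all other agents.

\paragraph{Congestion and routing}
Brand et al.~\cite{BGKM} study optimal routings in atomic congestion games. Their fixed-parameter algorithm covers the feedback edge number, with the maximum capacity of a link as an additional parameter. Guessing a step function that approximates a monotone load is a familiar device, used for example for unsplittable flow on a path~\cite{BCES}. Our lower bound starts from Khot's quasi-random PCP~\cite{Khot}, as does the lower bound for sparsest cut in~\cite{AMS}.

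\paragraph{Ordered constraints and Monge matrices}
Agrawal et al.~\cite{AKLSZ} obtain fixed-parameter algorithms by guessing until only monotone binary constraints remain, and encoding these in 2-SAT. We use their encoding. Lemma~\ref{lem:monge} is a form of the known decomposition of nonnegative Monge matrices~\cite{RW,CCJK}, and we include a short proof.

\section{Preliminaries}

\paragraph{Notations and Problem Setting.}
A mixed graph $G=(V,E,A)$ has edges $E$ and arcs $A$. We call both \emph{links}, and allow parallel links. Paths are simple. Paths, walks and flows in $G$ respect the directions of arcs. Connectivity, blocks and minors refer to the underlying multigraph, in which two parallel links count as a cycle and as a 2-connected graph.

An instance of CC-MAR consists of $G$, a positive integer weight $w_e$ in binary for each edge, and a list of pairs $(s_i,t_i)$, one for each of $k\ge2$ agents. We put $w_e=0$ for arcs, and assume that every pair is joined by a path. A \emph{profile} gives each agent an $s_i$--$t_i$ path. If $x_{\overrightarrow e}$ and $x_{\overleftarrow e}$ are the loads of $e$ in its two directions, then
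\begin{equation}\label{eq:cost}
\cost=\sum_e w_e\,x_{\overrightarrow e}\,x_{\overleftarrow e}.
\end{equation}
The minimum cost of a profile is $\OPT$, and the input length is $N$. We also apply~\eqref{eq:cost} to the total loads of walks and flows. We write $r_+=\max\{r,0\}$, and always take $0<\eps\le1$.

\paragraph{Parameters and schemes.}
The feedback edge number of a connected graph is its number of links minus its number of vertices plus one. Let $\varphi(G)$ be the largest feedback edge number of a block. A \emph{bond} of a connected graph is a cut whose two sides are both connected. Let $\beta(G)$ be the largest size of a bond of a component. Neither parameter increases under taking minors.

A \emph{QPTAS} finds, for each fixed $\eps$, a $(1+\eps)$-approximation in time $2^{O_\eps(\log^cN)}$, where $c$ does not depend on $\eps$. To \emph{guess} an object is to try all candidates. Our algorithms discard guesses that fail and return the best output, so it suffices to analyze the correct guesses.

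\paragraph{Cycles and blocks.}
A \emph{mixed cycle} is a cycle that can be traversed in one direction without violating an arc. As in~\cite{HMO,SO}, we may contract it and delete the resulting loops. A profile of the contracted graph lifts at no cost by using the cycle in that direction only. Conversely, paths project to walks, which can be shortcut. When no mixed cycle remains, $(V,E)$ is a forest, and so $\varphi(G)\le|A|$.

All paths of an agent enter and leave a given block at the same vertices. Hence the blocks are independent instances whose costs add up. A block with one link is trivial.

\begin{observation}\label{obs}
It suffices to treat 2-connected graphs without mixed cycles. The reduction increases neither $\varphi$ nor $\beta$, and afterwards $\varphi\le|A|$.
\end{observation}

\paragraph{Rounding.}
The method of conditional expectations removes fractionality for free.

\begin{lemma}\label{lem:round}
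Given a unit $s_i$--$t_i$ flow $f^i$ for each agent $i$, one can find in polynomial time a profile whose cost is at most the cost of these flows.
\end{lemma}
\begin{proof}
The quantity $\sum_e w_e\sum_{i\ne j}f^i_{\overrightarrow e}f^j_{\overleftarrow e}$ is at most the cost, and equals it when all flows are paths. It is affine in each $f^i$, with nonnegative coefficients. Replace the flows one at a time by shortest paths for these coefficients. The quantity never increases.
\end{proof}

\paragraph{Chains.}
A \emph{bead} is a link or a 2-connected graph, with two distinct vertices designated as \emph{poles}. A \emph{chain} is a sequence of beads from left to right, in which the right pole of each bead is the left pole of the next and the beads are otherwise disjoint. The two outer poles are its \emph{ends}, and all its other vertices are \emph{interior}. For a chain \emph{in} a graph, we require that no link outside the chain touches an interior vertex.

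For each of the two directions, if some bead of a chain has no pole-to-pole path in that direction, choose one such bead and call it \emph{special}. The maximal subchains without a special bead are the \emph{sections} of the chain. There are at most three.

\begin{lemma}\label{lem:bypass}
In a graph without mixed cycles, let $Y$ be a subchain of a section. The links that a path uses in $Y$ form a single subpath, called its \emph{trace} in $Y$. In particular, a path between interior vertices of $Y$ stays in $Y$.
\end{lemma}
\begin{proof}
Otherwise some path joins the ends of $Y$ without using a link of $Y$, say from the left end to the right end. This path traverses leftwards every bead of the chain outside $Y$. So none of these beads is special for the leftward direction, and neither is any bead of $Y$. Hence all beads can be traversed leftwards. Traversing $Y$ leftwards now closes a mixed cycle.
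\end{proof}

\section{Approximate Solutions via Parameterization}

We first solve an abstract packing problem, and then reduce CC-MAR to it.

\subsection{Packing with monotone thresholds}

An instance of \textsc{Threshold Packing} has variables called \emph{thresholds}, each ranging over a finite interval of integers, and $C$ \emph{classes}. Each class has its own agents, its own $D$ resources with nonnegative budgets, and two distinct thresholds. Different classes may share thresholds.

An agent $i$ chooses an \emph{option} $(\sigma,\tau)\in\{\LL,\RR\}^2$. If the thresholds of its class have values $x$ and $y$, it consumes
\[
c_{\sigma\tau}+f_{i\sigma}(x)+g_{i\tau}(y).
\]
The three terms are vectors in $\mathbb Q_{\ge0}^D$, given by tables. We require that
\begin{itemize}
\item $c_{\sigma\tau}$ is the same for all agents of the class, and
\item $f_{i\LL},g_{i\LL}$ are nonincreasing and $f_{i\RR},g_{i\RR}$ are nondecreasing, in every coordinate.
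\end{itemize}
A \emph{$\kappa$-solution} gives each threshold a value and each agent a probability distribution on options, so that the expected total consumption of each resource is at most $\kappa$ times its budget.

\begin{theorem}\label{thm:pack}
Let $0<\delta\le1/6$. If an instance of \textsc{Threshold Packing} has a $1$-solution, then a $(1+6\delta)$-solution can be found in time $2^{C(D/\delta)^{O(D)}}$ times a polynomial in the size of the instance.
\end{theorem}

A function $\Phi$ on a product of two integer intervals is \emph{Monge} if
\begin{equation}\label{eq:monge}
\Phi(x,y)+\Phi(x',y')\le\Phi(x,y')+\Phi(x',y)\qquad\text{for all }x\le x',\ y\le y'.
\end{equation}

\begin{lemma}\label{lem:monge}
A nonnegative Monge function can be written in polynomial time as $\Phi(x,y)=\Phi_1(x)+\Phi_2(y)+\Psi(x,y)$, with all three terms nonnegative, so that each point $(x,y)$ minimizes $\Psi$ over one of the quadrants $\{x'\le x,\,y'\ge y\}$ and $\{x'\ge x,\,y'\le y\}$.
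\end{lemma}
\begin{proof}
Let $\Phi_1(x)=\min_y\Phi(x,y)$ and $\Phi_2(y)=\min_x(\Phi(x,y)-\Phi_1(x))$. The remainder $\Psi$ is nonnegative and Monge, and has a zero in every row and every column. By~\eqref{eq:monge}, its zeros are closed under coordinatewise minimum and maximum.

Call $(x,y)$ \emph{upper} if some zero $(x_0,y_0)$ has $x_0\ge x$ and $y_0\le y$. The maximum of $(x_0,y_0)$ and a zero with second coordinate $y$ is a zero $(x_1,y)$ with $x_1\ge x$. Likewise there is a zero $(x,y_1)$ with $y_1\le y$. For $y'\ge y$, inequality~\eqref{eq:monge} on $\{x,x_1\}\times\{y,y'\}$ gives $\Psi(x,y)\le\Psi(x,y')$. For $x'\le x$, the inequality on $\{x',x\}\times\{y_1,y\}$ gives $\Psi(x,y)\le\Psi(x',y)$. Since $(x,y')$ is also upper, we obtain $\Psi(x,y)\le\Psi(x,y')\le\Psi(x',y')$.

If $(x,y)$ is not upper, there is a zero $(x,y_0)$ with $y_0>y$. The same argument then applies with both orders reversed.
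\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Scale the resources with positive budget so that their budgets are $1$. Scale each resource with budget zero so that every positive consumption of it is at least $2D/\delta$, and give it budget $1$ too. It suffices to find a $(1+4\delta)$-solution of the new instance. Indeed, each agent then uses a zero-budget resource with probability at most $\delta$. Conditioning on the complementary event gives the factor $(1+4\delta)/(1-\delta)\le1+6\delta$.

For a class $K$ and a vector $\lambda\in\mathbb R^D_{\ge0}$, define
\[
\Phi_{K,\lambda}(x,y)=\sum_{i\in K}\ \min_{\sigma,\tau}\ \lambda\cdot\bigl(c_{\sigma\tau}+f_{i\sigma}(x)+g_{i\tau}(y)\bigr).
\]

\begin{claim}
$\Phi_{K,\lambda}$ is Monge, possibly after reversing the order on $y$.
\end{claim}
\begin{proofclaim}
Suppose first that $\lambda\cdot(c_{\LL\LL}+c_{\RR\RR})\le\lambda\cdot(c_{\LL\RR}+c_{\RR\LL})$. Order the sides by $\RR<\LL$. Fix an agent $i$ and values $x\le x'$, $y\le y'$, and take best options for $i$ at $(x,y')$ and at $(x',y)$. Use their coordinatewise minimum at $(x,y)$ and their coordinatewise maximum at $(x',y')$.

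The sum of the two $f$-terms is unchanged, or changes from $f_{i\LL}(x)+f_{i\RR}(x')$ to $f_{i\LL}(x')+f_{i\RR}(x)$, which is no larger. The same holds for the $g$-terms. The sum of the $c$-terms is unchanged, or changes from $c_{\LL\RR}+c_{\RR\LL}$ to $c_{\LL\LL}+c_{\RR\RR}$. Thus every summand of $\Phi_{K,\lambda}$ satisfies~\eqref{eq:monge}.

In the opposite case, reverse the order on $y$ and exchange the names $\LL$ and $\RR$ in the second coordinate. This returns us to the first case, for all agents of $K$ at once.
\end{proofclaim}

Let $\Lambda$ consist of the nonnegative vectors whose entries are multiples of $\delta/D$ and sum to at most $1+\delta$. Then $|\Lambda|\le(2D/\delta+1)^D$. For each $K$ and $\lambda\in\Lambda$, decompose $\Phi_{K,\lambda}$ by Lemma~\ref{lem:monge}. At the thresholds of a fixed $1$-solution we have $\Phi_{K,\lambda}\le1+\delta$. Guess the values of its three terms there, rounded up to multiples $\gamma_1,\gamma_2,\gamma_3$ of $\delta$. The terms are nonnegative, so there are $O(\delta^{-3})$ choices per pair $(K,\lambda)$. Also $\gamma_1+\gamma_2+\gamma_3\le1+4\delta$.

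We look for thresholds that satisfy $\Phi_1\le\gamma_1$, $\Phi_2\le\gamma_2$ and $\Psi\le\gamma_3$ for all pairs $(K,\lambda)$. For each threshold $\theta$, take Boolean variables $[\theta\ge t]$ with the implications $[\theta\ge t+1]\Rightarrow[\theta\ge t]$. The first two constraints exclude single values of a threshold. By Lemma~\ref{lem:monge}, the third excludes a union of quadrants, one for each point with $\Psi>\gamma_3$. Excluding a value or a quadrant takes a clause with at most two literals. We obtain a 2-SAT instance, which is satisfiable for the correct guesses.

Solve it. At the resulting thresholds, $\Phi_{K,\lambda}\le1+4\delta$ for all $\lambda\in\Lambda$. Every probability vector is dominated by a member of $\Lambda$, and $\Phi_{K,\lambda}$ is nondecreasing in $\lambda$. So the bound holds for all probability vectors $\lambda$. By the minimax theorem, the agents of each class have distributions that consume at most $1+4\delta$ of every resource. Linear programming finds them. The total number of guesses is $\delta^{-O(C|\Lambda|)}$.
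\end{proof}

\subsection{Parameterized by the number of arcs}

\begin{theorem}\label{thm:epas}
A profile of cost at most $(1+\eps)\OPT$ can be computed deterministically in time
\[
2^{\psi(\eps)\,\varphi^2\log(\varphi+2)}\,N^{O(1)},
\]
where $\varphi=\min\{\varphi(G),|A|\}$ and $\psi(\eps)=(2/\eps)^{O(\eps^{-2})}$.
\end{theorem}

\begin{proof}
Apply Observation~\ref{obs}, and let $\delta=1/\lceil100/\eps\rceil$. Guess a power of two $B\ge1$ with $\OPT\le B\le\max\{1,2\,\OPT\}$. Put $\up0=0$, and for $y\ge1$ let $\up y$ be the least power of $1+\delta$ that is at least $y$.

\paragraph{Step 1: four options per agent.}
Take the vertices of degree at least three, or any two vertices if $G$ is a cycle. They divide $G$ into $O(\varphi)$ chains whose beads are links. Add the endpoints of the special beads, and call all chosen vertices \emph{branch vertices}. They divide $G$ into $O(\varphi)$ \emph{segments}, each drawn from left to right. We also regard each branch vertex as a segment without links, whose two ends coincide. The \emph{home} of a branch vertex is this segment. The home of any other vertex is the segment containing it.

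By Lemma~\ref{lem:bypass}, an agent whose terminals have the same home has only one path, and we fix that path. The other agents are \emph{free}. A path of a free agent consists of a \emph{leg} from its source to an end of the source's home, a \emph{middle part} between branch vertices, and a leg from an end of the sink's home to its sink. Its \emph{option} $(\sigma,\tau)\in\{\LL,\RR\}^2$ names these two ends, and we call $\sigma$ and $\tau$ the \emph{sides} of its source and sink.

A \emph{table} specifies a path from $u$ to $v$ for some ordered pairs of branch vertices. An option is \emph{legal} if both legs respect the arcs and the table contains the required middle part. It then determines a walk.

\begin{claim}\label{cl:table}
One can list $2^{O(\varphi^2)}$ tables so that, for one of them, some choice of legal options has cost at most $\OPT$.
\end{claim}
\begin{proofclaim}
Start with an optimal profile, and treat each branch vertex $u$ in turn. Remove the middle parts that start at $u$. Price each direction of a link $e$ at $w_e$ times the remaining load in the opposite direction. Put the removed parts back along a shortest-path tree rooted at $u$. Their cost against the remaining load does not increase, and they do not cross one another. So the total cost does not increase. The tree paths from $u$ to branch vertices are determined by the set of segments they use, for which there are $2^{O(\varphi)}$ choices.
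\end{proofclaim}

Guess this table, and call the choice of options in Claim~\ref{cl:table} the \emph{reference}. A star denotes the value of a quantity in the reference. An \emph{assignment} gives each free agent a distribution on its options.

\paragraph{Step 2: the loads.}
Each segment has two \emph{lines}. Its source line lists the sources of free agents with that home from left to right, with repetitions and with ties broken arbitrarily. Its sink line does the same for sinks. The position of a terminal in its line is its \emph{rank}. A \emph{class} consists of the free agents with a given source line and a given sink line. There are $C=O(\varphi^2)$ classes.

Fix an assignment and a line with $n$ terminals. For every integer $t$, let
\begin{align*}
a(t)&=\text{the expected number of terminals of rank at most $t$ with side $\RR$},\\
b(t)&=\text{the expected number of terminals of rank greater than $t$ with side $\LL$}.
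\end{align*}
Let $a_K$ and $b_K$ be the contributions of class $K$. The function $a$ is nondecreasing, $b$ is nonincreasing, and both are $1$-Lipschitz. For a link $e$ of the segment, let $t_e$ count the terminals of the line to the left of $e$, and put $a_e=a(t_e)$ and $b_e=b(t_e)$. When both lines of a segment occur in a formula, primes refer to the sink line.

Let $p_e$ and $q_e$ be the rightward and leftward loads of $e$ due to fixed paths and middle parts. The total loads of $e$ are $p_e+a_e+b'_e$ rightwards and $q_e+b_e+a'_e$ leftwards. So the cost is $S_1+S_2+S_3$, where
\begin{gather*}
S_1=\sum_ew_e\bigl(p_eq_e+p_e(b_e+a'_e)+q_e(a_e+b'_e)\bigr),\\
S_2=\sum_ew_e(a_eb_e+a'_eb'_e),\qquad S_3=\sum_ew_e(a_ea'_e+b_eb'_e).
\end{gather*}
We will make this linear by replacing one factor of each product with a guessed upper bound.

\paragraph{Step 3: guessing upper bounds.}
For each class $K$ and option $o$, guess $U_{K,o}=\up{j}$, where $j$ is the number of agents of $K$ with option $o$ in the reference. Define $\bar p_e,\bar q_e$ like $p_e,q_e$, using these numbers in place of the true counts. Then $\bar p_e\le(1+\delta)p^*_e$ and $\bar q_e\le(1+\delta)q^*_e$.

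Now fix a line, and let $\theta^*$ be the number of its terminals with side $\LL$ in the reference. \emph{We do not guess $\theta^*$.} Counting the terminals with side $\LL$ gives
\begin{equation}\label{eq:balance}
a^*(t)-b^*(t)=t-\theta^*\qquad(0\le t\le n).
\end{equation}
Let $m=a^*(\theta^*)=b^*(\theta^*)$. Guess the largest power of two $h\le\max\{1,\delta m\}$, and let $J=2/\delta^2$. Then $h-1\le\delta m$ and $m\le\delta Jh$. The \emph{offsets} are the multiples of $h$ in $[-Jh,Jh]$. For each offset $\rho$ and each class $K$ using the line, guess
\[
U^a_K(\rho)=\up{a_K^*(\theta^*+\rho)},\qquad U^b_K(\rho)=\up{b_K^*(\theta^*+\rho)}.
\]
Taking minima over offsets, define
\[
\bar a(r)=\min_\rho\Bigl(\sum_KU^a_K(\rho)+(r-\rho)_+\Bigr),\qquad
\bar b(r)=\min_\rho\Bigl(\sum_KU^b_K(\rho)+(\rho-r)_+\Bigr).
\]
The function $\bar a$ is nondecreasing and $\bar b$ is nonincreasing. For integers $|r|\le k$, their values lie in $\{0\}\cup[1,3k]$.

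\begin{claim}\label{cl:env}
Let $0\le t\le n$ and $M=\max\{a^*(t),b^*(t)\}$. Then $\bar a(t-\theta^*)\le a^*(t)+3\delta M$ and $\bar b(t-\theta^*)\le b^*(t)+3\delta M$.
\end{claim}
\begin{proofclaim}
Put $r=t-\theta^*$. Monotonicity gives $M\ge m$, and~\eqref{eq:balance} gives $M\ge|r|$ and $a^*(t)\ge r_+$. We find an offset $\rho$ with
\[
a^*(\theta^*+\rho)+(r-\rho)_+\le a^*(t)+\delta M.
\]
If $|r|\le Jh$, take the least offset $\rho\ge r$, so that $\rho-r\le h-1\le\delta M$. Otherwise take $\rho=0$, and use $m\le\delta Jh\le\delta M$. It follows that $\bar a(r)\le(1+\delta)(a^*(t)+\delta M)\le a^*(t)+3\delta M$. The bound on $\bar b$ is symmetric.
\end{proofclaim}

\paragraph{Step 4: separating the two lines of a segment.}
Using $\bar a$ and $\bar b$ directly in $S_3$ would make the price of a source depend on the threshold of the sink line of its home. A class would then involve more than two thresholds. We avoid this by concentrating the weights on few links.

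Let a segment have links $e_1,e_2,\dots$ from left to right. Put $W_j=w_{e_1}+\dots+w_{e_j}$ and $\eta=\delta B/k^2$. Group the links $e_j$ according to which of the sets
\[
[0,\eta],\qquad\bigl(\eta(1+\delta)^{i-1},\,\eta(1+\delta)^i\bigr]\cap[0,B]\quad(i\ge1),\qquad(B,\infty)
\]
contains $W_j$. Define $w^{\LL}$ by moving the total weight of each group to its leftmost link. Define $w^{\RR}$ by the mirror image of this construction. Call a link \emph{marked} if $w^{\LL}$ or $w^{\RR}$ is positive on it. A segment has $O(\delta^{-1}\log(k/\delta))$ marked links.

If $F_e\ge0$ is nonincreasing along the segment, then
\begin{equation}\label{eq:shift}
\sum_ew^{\RR}_eF_e\le\sum_ew_eF_e\le\sum_ew^{\LL}_eF_e.
\end{equation}
If moreover $F$ is integer-valued and $\sum_ew_eF_e\le B$, then
\begin{equation}\label{eq:shift2}
\sum_ew^{\LL}_eF_e\le(1+\delta)\sum_ew_eF_e+\eta F_{e_1}.
\end{equation}
Indeed, $F$ is a sum of $F_{e_1}$ indicator functions of prefixes $e_1,\dots,e_j$ with $W_j\le B$. The $w^{\LL}$-weight of such a prefix is $W_{j'}$, where $e_{j'}$ is the last link in the group of $e_j$, and $W_{j'}\le(1+\delta)W_j+\eta$. The mirror images of~\eqref{eq:shift} and~\eqref{eq:shift2} hold for nondecreasing $F$. We will apply these bounds to $b_eb'_e$, which is nonincreasing, and to $a_ea'_e$, which is nondecreasing.

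Give each line a threshold variable $\theta\in\{0,\dots,n\}$. For each marked link $e$ of its segment, consider
\[
\hat a_e=\up{\bar a(t_e-\theta)},\qquad\hat b_e=\up{\bar b(t_e-\theta)},\qquad\text{and the truth value of }t_e\ge\theta.
\]
Each of these is monotone in $\theta$ and takes $O(\delta^{-1}\log k)$ values. So $\{0,\dots,n\}$ splits into $(\delta^{-1}\log k)^{O(1)}$ intervals on which all of them are constant. Guess the interval containing $\theta^*$, and make it the domain of $\theta$. Now $\hat a_e$ and $\hat b_e$ are constants. With $M_e=\max\{a_e^*,b_e^*\}$, Claim~\ref{cl:env} gives
\begin{equation}\label{eq:hat}
\hat a_e\le a^*_e+5\delta M_e,\qquad\hat b_e\le b^*_e+5\delta M_e.
\end{equation}

\paragraph{Step 5: a linear substitute for the cost.}
For an assignment and values of the thresholds, define
\begin{align*}
H_0&=\sum_ew_e\bar p_e\bar q_e,\qquad H_1=\sum_ew_e\bigl(\bar p_e(b_e+a'_e)+\bar q_e(a_e+b'_e)\bigr),\\
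H_2&=\sum_{\text{all lines}}\Bigl(\sum_{e:\,t_e\ge\theta}w_e\,\bar a(t_e-\theta)\,b_e+\sum_{e:\,t_e<\theta}w_e\,a_e\,\bar b(t_e-\theta)\Bigr),\\
H_3&=\sum_{\substack{e\text{ marked}\\t'_e\ge\theta'}}\bigl(w^{\RR}_ea_e\hat a'_e+w^{\LL}_e\hat b_eb'_e\bigr)+\sum_{\substack{e\text{ marked}\\t'_e<\theta'}}\bigl(w^{\RR}_e\hat a_ea'_e+w^{\LL}_eb_e\hat b'_e\bigr).
\end{align*}

\begin{claim}\label{cl:sur}
For the reference and the thresholds $\theta^*$, we have $H_0+H_1+H_2+H_3\le\OPT+16\delta B$.
\end{claim}
\begin{proofclaim}
We omit the stars. First, $H_0+H_1\le(1+\delta)^2S_1\le(1+3\delta)S_1$. In $H_2$, the replaced factor is always the larger of $a_e$ and $b_e$, by~\eqref{eq:balance}. So Claim~\ref{cl:env} gives $H_2\le(1+3\delta)S_2$.

Consider a marked link with $t'_e\ge\theta'$, so that $a'_e\ge b'_e$. By~\eqref{eq:hat},
\[
a_e\hat a'_e\le a_ea'_e+5\delta a_ea'_e,\qquad
\hat b_eb'_e\le b_eb'_e+5\delta(a_e+b_e)b'_e\le b_eb'_e+5\delta(a_ea'_e+b_eb'_e).
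\]
The case $t'_e<\theta'$ is symmetric. Let $T=\sum_e(w^{\RR}_ea_ea'_e+w^{\LL}_eb_eb'_e)$. Using~\eqref{eq:shift}, we get
\[
H_3\le T+5\delta\sum_e(w^{\LL}_e+w^{\RR}_e)(a_ea'_e+b_eb'_e)\le T+5\delta(T+S_3).
\]
In a segment, the value of $bb'$ on the first link plus that of $aa'$ on the last link is at most $nn'$. These products $nn'$ sum to at most $k^2$. So~\eqref{eq:shift2} gives $T\le(1+\delta)S_3+\eta k^2\le S_3+2\delta B$, and hence $H_3\le S_3+13\delta B$. Finally, $S_1+S_2+S_3\le\OPT\le B$.
\end{proofclaim}

The term $H_0$ is a constant. The sum $H_1+H_2+H_3$ is linear in the loads $a_e,b_e$ of all lines. It is therefore a sum of expected \emph{prices} of terminals. A terminal of rank $j$ pays, for side $\LL$, the coefficients of all $b_e$ of its line with $t_e<j$. For side $\RR$ it pays the coefficients of all $a_e$ with $t_e\ge j$. By Step~4, the coefficients in $H_1$ and $H_3$ are constant on the domains of the thresholds. The term $H_2$ contributes
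\[
\sum_{e:\,\theta\le t_e<j}w_e\,\bar a(t_e-\theta)\quad\text{for side }\LL,\qquad
\sum_{e:\,j\le t_e<\theta}w_e\,\bar b(t_e-\theta)\quad\text{for side }\RR.
\]
Thus the price of a terminal depends only on its side and the threshold of its own line. It is nonincreasing in $\theta$ for side $\LL$ and nondecreasing for side $\RR$.

For each class $K$, guess the total price of its terminals in the reference at $\theta^*$, rounded up to a multiple $B_K$ of $\delta B/C$. By Claim~\ref{cl:sur}, there are $O(C/\delta)$ candidates, and
\begin{equation}\label{eq:budget}
H_0+\sum_KB_K\le\OPT+17\delta B.
\end{equation}

\paragraph{Step 6: the packing instance.}
Class $K$ uses the thresholds of its source line and its sink line, and has the following $D=O(\delta^{-2})$ resources:
\begin{enumerate}
\item for each option $o$, the number of agents choosing $o$, with budget $U_{K,o}$;
\item for each of its two lines and each offset $\rho$, the quantities $a_K(\theta+\rho)$ and $b_K(\theta+\rho)$, with budgets $U^a_K(\rho)$ and $U^b_K(\rho)$;
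\item the total price of its terminals, with budget $B_K$;
\item the number of legs that violate an arc plus the number of middle parts missing from the table, with budget $0$.
\end{enumerate}
This is an instance of \textsc{Threshold Packing}. Item~1 and the missing middle parts depend only on the class and the option, and form $c_{\sigma\tau}$. Everything else is consumed by individual terminals. In item~2, a terminal of rank $j$ consumes the indicator of $j\le\theta+\rho$ on side $\RR$, and the indicator of $j>\theta+\rho$ on side $\LL$. These have the required monotonicity. So do the prices, and so do the indicators of violating legs, which are constant in $\theta$.

The reference with the thresholds $\theta^*$ is a $1$-solution. Theorem~\ref{thm:pack} therefore returns a $\kappa$-solution with $\kappa=1+6\delta$. Its thresholds may be far from $\theta^*$, and we do not need them to satisfy~\eqref{eq:balance}.

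By item~4, the returned assignment uses only legal options, so it gives each agent a unit flow. By item~1, $p_e\le\kappa\bar p_e$ and $q_e\le\kappa\bar q_e$. For every offset $\rho$ we have $a(t)\le a(\theta+\rho)+(t-\theta-\rho)_+$. So item~2 gives $a_e\le\kappa\bar a(t_e-\theta)$, and likewise $b_e\le\kappa\bar b(t_e-\theta)$. In particular, $a_e\le\kappa\hat a_e$ and $b_e\le\kappa\hat b_e$ on marked links. With~\eqref{eq:shift}, we obtain
\[
S_1\le\kappa^2H_0+\kappa H_1,\qquad S_2\le\kappa H_2,\qquad S_3\le\sum_e(w^{\RR}_ea_ea'_e+w^{\LL}_eb_eb'_e)\le\kappa H_3.
\]
By item~3, $H_1+H_2+H_3\le\kappa\sum_KB_K$. By~\eqref{eq:budget} and Lemma~\ref{lem:round}, we find a profile of cost at most
\[
(1+6\delta)^2(\OPT+17\delta B).
\]
If $\OPT\ge1$, this is at most $e^{46\delta}\OPT\le(1+\eps)\OPT$. If $\OPT=0$, it is less than $1$, so the cost is $0$.

\paragraph{Running time.}
There are $O(N)$ choices of $B$, $2^{O(\varphi^2)}$ tables, and $(C/\delta)^{O(C)}$ choices of the budgets $B_K$. We guess $O(\varphi^2\delta^{-2})$ further values, each among $(\delta^{-1}\log k)^{O(1)}$ candidates. Since $(\ln k)^j\le j!\,k$ for all $j$, these give $k\,(\varphi/\delta)^{O(\varphi^2\delta^{-2})}$ combinations. Multiplying by the running time in Theorem~\ref{thm:pack} gives the stated bound.
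\end{proof}

\begin{corollary}
\emph{(i)} Deciding whether $\OPT\le\ell$ is fixed-parameter tractable in $|A|+\ell$.
\emph{(ii)} If the weights are polynomially bounded, a pure Nash equilibrium of cost at most $(1+\eps)\OPT$ can be found within the time bound of Theorem~\ref{thm:epas}.
\end{corollary}
\begin{proof}
For (i), take $\eps=1/(\ell+1)$ and use the integrality of costs. In the game of~\cite{HMO}, each agent pays for its own crossings, so an improving move lowers the total cost by at least $1$. Such a move is found by a shortest-path computation. For (ii), apply improving moves to the output of Theorem~\ref{thm:epas} until none remains.
\end{proof}

\section{Approximate Solutions on Restricted Topologies}

We now allow any number of arcs and restrict only the underlying multigraph.

\subsection{Graphs with small bonds}

\begin{theorem}\label{thm:qptas}
For every $\beta\ge1$ there is a constant $c_\beta$ such that, on instances with $\beta(G)\le\beta$, a profile of cost at most $(1+\eps)\OPT$ can be computed deterministically in time $N^{(c_\beta\eps^{-1}\log k)^\beta}$.
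\end{theorem}

We first describe these graphs by nested chains. Fix an integer $\Delta$. A link has \emph{height} $0$. A bead $X$ has height at most $h\ge1$ if it is a link, or if it is the link-disjoint union of at most $\Delta$ chains in $X$, whose beads have height at most $h-1$ and whose interiors avoid the poles of $X$.

\begin{lemma}\label{lem:height}
For every $\beta$ there is $\Delta$ such that each 2-connected multigraph $G$ with $\beta(G)\le\beta$, with the endpoints of a link as poles, has height at most $\beta$. The decomposition can be found in polynomial time.
\end{lemma}
\begin{proof}
For a bead $X$, let $X^+$ be $X$ with an extra link $f$ between the poles. Let $r(X)\ge1$ be the largest size of a bond of $X$ that separates the poles. Then $\beta(G^+)\le\beta+1$ and $r(G)\le\beta$. It suffices to show that a 2-connected bead $X$ with $\beta(X^+)\le\beta+1$ splits into at most $\Delta$ chains, each of whose beads $Z$ satisfies $\beta(Z^+)\le\beta+1$ and $r(Z)<r(X)$.

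Take Tutte's decomposition of $X^+$ into triconnected components, which is computable in polynomial time~\cite{Tutte,HT}. Let $H$ be the component containing $f$. It is a cycle of length at least three, a set of at least three parallel links, or a simple 3-connected graph. The bead $X$ arises from $H-f$ by replacing each link with a chain. Since $X$ has no cut vertex, $H$ is not a cycle, and so $H$ is 3-edge-connected.

The graph $H$ is a minor of $X^+$, and so is $Z^+$ for each bead $Z$ of these chains. For each $t$, every sufficiently large simple 3-connected graph has $K_{3,t}$ or the wheel with $t$ spokes as a minor~\cite{OOT}. Both have a bond of size $t$. Hence $H$ has at most $\Delta=\Delta(\beta)$ links.

Let $Z$ be a bead of the chain that replaces a link $e$. Any two links of a 2-connected graph lie in a common bond, so some bond of $H$ contains $e$ and $f$. It contains a third link as well. Drop $f$, replace $e$ by a largest bond of $Z$ separating its poles, and replace each other link by a bond of its chain separating the ends. The result is a bond of $X$ that separates the poles and has more than $r(Z)$ links.
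\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
Apply Observation~\ref{obs} and Lemma~\ref{lem:height}, and let $\delta=\eps/(4\beta)$. We solve a slightly more general problem on a bead $X$ of the decomposition: one terminal of an agent may be the symbol $*$, which means that either pole of $X$ is acceptable. Lemma~\ref{lem:round} applies unchanged. By induction on $h$, we obtain the ratio $(1+\delta)^{2h}$ for beads of height at most $h$. This suffices because $(1+\delta)^{2\beta}\le1+\eps$.

A link is solved directly. For any other bead $X$, fix an optimal profile. The idea is to cut the chains into few pieces, in each of which the traffic that chooses an end is negligible compared with the traffic passing through.

\paragraph{Stretches.}
Consider a section of one of the chains of $X$. If an agent has exactly one terminal in the interior of the section, call its trace in the section a \emph{leg}. There are four kinds of legs, according to whether that terminal is a source or a sink and which end of the section is used.

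Number the legs of each kind $1,2,\dots$ by the positions of their terminals along the section, starting farthest from the end they use. Terminals in the interior of the same bead, or at the same vertex, are ordered arbitrarily. Let $j_1=1$ and $j_{i+1}=\lfloor(1+\delta)j_i\rfloor+1$. For each leg numbered by some $j_i$, \emph{select} a bead containing its terminal. Select the special beads as well. This selects $O(\delta^{-1}\log k)$ beads per chain.

Each maximal run of unselected beads is a \emph{stretch}, and so is each selected bead that is a link. In every other selected bead, repeat the construction on its chains, with the same optimal profile. This partitions the links of $X$ into at most $\Gamma^h$ stretches, where $\Gamma=O(\Delta\delta^{-1}\log k)$. All their beads have height at most $h-1$, and different stretches meet only at their ends.

For a stretch $Y$, let $p_Y$ count the agents whose trace in $Y$ runs from its left end to its right end. Define $q_Y$ likewise for the other direction. Suppose an agent has a terminal in the interior of $Y$, in which case $Y$ lies in a section. If both terminals of the agent are interior to that section, call the agent \emph{tied} to $Y$. By Lemma~\ref{lem:bypass}, the endpoints of its trace in each bead of $Y$ are then the same for all its paths. Otherwise call its terminal in $Y$ \emph{flexible}.

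\begin{claim}\label{cl:light}
In the optimal profile, at most $\delta p_Y$ flexible terminals of $Y$ are sources using the right end or sinks using the left end. At most $\delta q_Y$ are sources using the left end or sinks using the right end.
\end{claim}
\begin{proofclaim}
Fix a kind. The legs of this kind with a terminal interior to $Y$ have consecutive numbers, none of which is a $j_i$. So their numbers lie strictly between some $j_i$ and $j_{i+1}$, and there are at most $\delta j_i$ of them. The legs $1,\dots,j_i$ pass through $Y$ from end to end in the same direction. Sum over the two kinds that have a given direction.
\end{proofclaim}

\paragraph{Subproblems.}
Guess the stretches and the numbers $p_Y,q_Y$. There are $N^{O(\Gamma^h)}$ possibilities. For each bead $Z$ of each stretch $Y$, form an instance on $Z$ with the following agents:
\begin{itemize}
\item $p_Y$ \emph{through agents} from the left pole to the right pole, and $q_Y$ in the other direction;
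\item for each agent tied to $Y$ that uses a link of $Z$, an agent between the endpoints of its trace in $Z$;
\item an agent $(s,*)$ or $(*,t)$ for each flexible source $s$ or sink $t$ that lies in $Z$ and is not a pole.
\end{itemize}
For the correct guess, these come from distinct original agents, whose traces form a feasible profile. So each subproblem has at most $k$ agents, and the optima of the subproblems sum to at most $\OPT$. Discard any guess that produces more than $k$ agents in a subproblem, and solve the subproblems recursively.

\paragraph{Connecting the pieces.}
Form a digraph on the ends of the stretches. Each stretch $Y$ gives a rightward arc of capacity $p_Y$ and a leftward arc of capacity $q_Y$. An agent with both terminals interior to one stretch is already routed by the subproblems. For every other agent we seek a unit flow in this digraph, with the following endpoints.

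A terminal that is an end of a stretch stays where it is, and $*$ may use either pole of $X$. A terminal interior to $Y$ of an agent tied to $Y$ is replaced by the known end of its trace. A flexible terminal may divide its unit between the ends of its stretch, subject to the two bounds in Claim~\ref{cl:light}. These conditions and the capacities form a linear program. The optimal profile gives a feasible point, so we can compute one.

We turn it into flows in $X$. Tied agents follow their own paths in the subproblems. A flexible source follows its own path to a pole of its bead, unless it is at a pole already, and then crosses beads towards the chosen end of the stretch. This may include crossing its own bead. Flexible sinks are treated symmetrically. Flow on an arc of the digraph crosses all beads of the stretch.

The flow that has to cross a bead of $Y$ rightwards in this way is at most $(1+\delta)p_Y$. Divide it equally among the paths of the $p_Y$ rightward through agents of that bead, and do the same leftwards. Every directed load is then at most $1+\delta$ times its value in the solution of the subproblem. The cost is therefore at most $(1+\delta)^2(1+\delta)^{2(h-1)}\OPT$, and Lemma~\ref{lem:round} gives a profile that is no more expensive.

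The running time satisfies $T(h)\le N^{O(\Gamma^h)}\,T(h-1)$. Hence $T(\beta)=N^{O(\Gamma^\beta)}$.
\end{proof}

\subsection{Theta graphs}

A \emph{theta graph} is a multigraph consisting of two hubs joined by any number of internally disjoint paths.

\begin{theorem}\label{thm:hard}
Under Hypothesis~H, CC-MAR has no QPTAS on instances whose underlying graph is a theta graph, even with unit weights.
\end{theorem}

We use the following weakened form of the quasi-random PCP. The vertices are the positions of the proof, and the hyperedges are the query sets of the verifier, with repetitions. Khot's bounds are $(1-O(1/d))2^{1-d}$ and $2^{-d}+2^{-20d}$, for a large constant $d$.

\begin{theorem}[Khot~\cite{Khot}; see also~\cite{AMS}]\label{thm:khot}
For every $\gamma>0$ there are an integer $d$ and a bounded-error randomized reduction that maps a SAT instance of size $\nu$, in time $2^{O(\nu^\gamma)}$, to a hypergraph with hyperedges of size at most $d$, with the following properties. If the instance is satisfiable, some set of half the vertices contains at least a $\frac32\,2^{-d}$ fraction of the hyperedges. If it is not, every set of half the vertices contains at most a $\frac98\,2^{-d}$ fraction.
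\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the hypergraph have $n$ vertices and $m$ hyperedges, and put $W=16d^22^d$. Let $\mathcal Q$ list the hyperedges and, in addition, the $n$ singletons. Join two hubs $l$ and $r$ by the following paths, where a dash is an edge and an arrow is an arc:
\begin{gather*}
l-o\to r,\qquad l\leftarrow z-y\to r,\\
l\to p_v-q_v\leftarrow r\quad\text{for each vertex }v,\qquad l\leftarrow p_Q-q_Q\to r\quad\text{for each }Q\in\mathcal Q.
\end{gather*}
The edges $lo$ and $zy$ have weight $1$. The other edges are \emph{heavy}, with weight $5Wn^2m$. The agents are:
\begin{enumerate}
\item $(q_Q,p_v)$ for each $Q\in\mathcal Q$ and $v\in Q$;
\item $n$ copies of $(p_Q,r)$ for each hyperedge $Q$, and $Wm$ copies for each added singleton $Q$;
\item $(o,p_v)$ for each $v$, and $n$ copies of $(o,l)$;
\item $2Wnm$ copies of $(z,q_v)$ for each $v$, and one agent $(y,z)$.
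\end{enumerate}
There is no path from $r$ to $l$, and the only path from $l$ to $r$ goes through $o$. The agents $(o,l)$ and $(y,z)$ must use their direct edges.

For a set $L$ of vertices of the hypergraph, let $\mu$ be the fraction of hyperedges that meet $L$, and let $u=|L|/n-\frac12$. Define
\begin{align*}
F(L)&=(n+|L|)(Wm|L|+nm\mu)+2Wnm(n-|L|)\\
&=n^2m\Bigl(\tfrac74W+Wu^2+(\tfrac32+u)\mu\Bigr).
\end{align*}

\begin{claim}
$\OPT=\min_LF(L)$.
\end{claim}
\begin{proofclaim}
Fix $L$. Send the agents of items~1 and~2 first to $l$ if $Q$ meets $L$, and first to $r$ otherwise. Send the agents $(o,p_v)$ and $(z,q_v)$ first to $l$ if $v\in L$, and first to $r$ otherwise. From that hub, each agent follows the one path of the theta graph that contains its sink, except that agents going from $l$ to $r$ pass through $o$. Every heavy edge is then used in one direction only. The edges $lo$ and $zy$ contribute the two terms of $F(L)$.

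Since $F(L)\le(2W+2)n^2m$, an optimal profile has no crossing on a heavy edge. Let $L$ be the set of vertices $v$ for which it does not use the direction $q_v\to p_v$. For $v\in L$, every agent with sink $p_v$ arrives from $l$. So $(o,p_v)$ uses $o\to l$, and $(q_Q,p_v)$ uses $q_Q\to p_Q$ whenever $v\in Q$. The latter forces all copies of $(p_Q,r)$ to use $l\to o$. These crossings give the first term of $F(L)$. For $v\notin L$, each copy of $(z,q_v)$ must arrive from $r$. It uses $z\to y$ or $l\to o$, and makes at least one further crossing. This gives the second term.
\end{proofclaim}

In the satisfiable case, the complement of the promised set gives
\[
\OPT/(n^2m)\le\tfrac74W+\tfrac32-\tfrac{36}{16}\,2^{-d}.
\]
In the unsatisfiable case, every $L$ satisfies $1-\mu\le\frac98\,2^{-d}+2d|u|$. To see this, enlarge the complement of $L$ to size $n/2$ if it is smaller. If it is larger, pass to a random subset of size $n/2$, which loses each hyperedge with probability at most $2d|u|$. Since $\mu\le1$,
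\[
Wu^2+(\tfrac32+u)\mu\ \ge\ \tfrac32-\tfrac{27}{16}\,2^{-d}+Wu^2-4d|u|\ \ge\ \tfrac32-\tfrac{27}{16}\,2^{-d}-\frac{4d^2}{W}.
\]
Therefore
\[
\OPT/(n^2m)\ge\tfrac74W+\tfrac32-\tfrac{31}{16}\,2^{-d}.
\]
The ratio of the two bounds exceeds $1$ and depends only on $d$.

Subdividing each heavy edge into $5Wn^2m$ unit edges preserves the costs and the theta shape. The instance has size $2^{O(\nu^\gamma)}$. A QPTAS with exponent $c\ge1$ would thus decide SAT in randomized time $2^{O(\nu^{c\gamma})}$ for every $\gamma>0$, contrary to Hypothesis~H.
\end{proof}

\begin{corollary}\label{cor:dich}
Assume Hypothesis~H, and let $\mathcal G$ be a class of multigraphs closed under minors and subdivisions. CC-MAR has a QPTAS on the instances whose underlying graph lies in $\mathcal G$ if and only if the bonds of the graphs in $\mathcal G$ have bounded size.
\end{corollary}
\begin{proof}
If the bonds are bounded, apply Theorem~\ref{thm:qptas}. Otherwise, contracting the two sides of large bonds shows that $\mathcal G$ contains two vertices joined by any number of parallel links. It then contains every theta graph, and Theorem~\ref{thm:hard} applies.
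\end{proof}

\section{Conclusion}

The number of arcs alone suffices to approximate crossing costs to any accuracy in fixed-parameter time. Under Hypothesis~H, the largest bond decides which classes closed under minors and subdivisions admit a QPTAS.

Three questions remain. Can Theorem~\ref{thm:qptas} be improved to polynomial time for fixed $\beta$ and $\eps$? Can the dependence on $1/\eps$ in Theorem~\ref{thm:epas} be made singly exponential? Finally, our running time absorbs a power of $\log k$ because agents are listed one by one. What happens when their multiplicities are given in binary?

\end{document}
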